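# Without the Projection, Newton's Method for the Symmetric Eigenvalue Problem Need Not Be q-Quadratic in Either Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Tapia and Whitley proved that Newton's method for the equations $Ax=\lambda x$, $x^Tx=1$, with $A$ symmetric, has q-order $1+\sqrt2$ in each of $x$ and $\lambda$, provided that $x$ is normalized after every step. We ask what the separate rates are when the normalization is left out. We consider iterations, in exact arithmetic, that converge to a simple eigenpair without reaching the eigenvalue or the eigendirection in finitely many steps. Their quadratic error quotients turn out to be governed by one area-preserving map of the plane, the same for every matrix, whose large orbits behave like an accelerating bouncing ball.

Every neighborhood of the eigenpair contains an open set of starting points from which $x$ and $\lambda$ are both q-quadratically convergent. It also contains a set of full Hausdorff dimension from which neither is. At step $k$ the quotients for $x$ and $\lambda$ are $O(2^{\sqrt{k/2}})$, and this rate is attained for every matrix of order at least two with a simple eigenvalue. For almost every starting point near the eigenpair, neither variable has an asymptotic error constant.

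## 1 Introduction

Peters and Wilkinson (1979) considered computing an eigenpair $(x_*,\lambda_*)$ of a real symmetric $n\times n$ matrix $A$ from the system

$$(A-\lambda I)x=0,\qquad \tfrac12(1-x^Tx)=0. \tag{1}$$

Newton's method for (1) solves

$$\begin{pmatrix}A-\lambda I&-x\\-x^T&0\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}=-\begin{pmatrix}(A-\lambda I)x\\ \frac12(1-x^Tx)\end{pmatrix} \tag{2}$$

and sets $x_+=x+\Delta x$, $\lambda_+=\lambda+\Delta\lambda$. The Projected Newton Method also divides $x_+$ by its 2-norm. Tapia and Whitley (1988) showed that the projected method has q-order $1+\sqrt2$. They stressed that this rate holds for each variable by itself, whereas the standard theory of Newton's method gives a q-rate only for the pair. For the connections with inverse iteration and Rayleigh Quotient Iteration, see also Tapia, Dennis and Schäfermeyer (2018).

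This invites a comparison that, to our knowledge, has not been made. If the projection is omitted, how fast does each variable converge? Let $\theta_k$ be the angle between $x_k$ and $x_*$, and define

$$Q^x_k=\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|^2},\qquad Q^\lambda_k=\frac{|\lambda_{k+1}-\lambda_*|}{|\lambda_k-\lambda_*|^2},\qquad Q^\theta_k=\frac{\theta_{k+1}}{\theta_k^2}. \tag{3}$$

A variable converges q-quadratically if its quotient is bounded. The limit of the quotient, if there is one, is its asymptotic error constant.

For a simple eigenvalue, the general theory gives q-quadratic convergence of the pair, and hence r-quadratic convergence of each variable. It is familiar from sequential quadratic programming, of which (2) is an instance, that a q-rate does not automatically pass from a pair to its members (see Bonnans, Gilbert, Lemaréchal and Sagastizábal (2006)). For a problem as regular as (1), one might nevertheless expect the quotients (3) to converge. We show that they almost never do and that they can be unbounded, and we find their largest possible rate of growth. The Theorem is stated and proved in §2, and §3 contains some final comments.

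An informal calculation shows where this behavior comes from. Let $\lambda_*=0$, let $g$ be the distance to the nearest other eigenvalue, and let $d$ be the error in the component of $x$ along $x_*$. To leading order, a Newton step gives

$$\theta_+\approx|\lambda|\theta/g,\qquad \lambda_+\approx\lambda d,\qquad d_+\approx\tfrac12(d^2+\theta^2). \tag{4}$$

In the projected method the second relation becomes $\lambda_+\approx-\lambda\theta^2$, and the order $1+\sqrt2$ results. Without the projection, (4) implies that $Y=\sqrt2\,d/\theta$ approximately satisfies

$$Y_{k+1}Y_{k-1}=1+\tfrac12Y_k^2, \tag{5}$$

from which the matrix has disappeared. When $z_k=\log_2Y_k$ is large, its second difference is nearly $-1$, so it moves like a ball under gravity. When it becomes very negative, it is thrown back within two steps, with a slightly different speed. The quotients (3) are unbounded exactly when this ball reaches arbitrarily great heights.

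Unbounded growth of this kind is known as Fermi acceleration. Pustyl'nikov (1977) established it for a ball on an oscillating plate. De Simoi (2008) and De Simoi and Dolgopyat (2011) obtained accelerating sets of full Hausdorff dimension in related models, and we follow their plan of constructing a Cantor set on each curve of a family. Arnold and Zharnitsky (2013) studied acceleration by piecewise constant kicks and its relation to sums over circle rotations, and a similar mechanism appears in Lemma 3. These papers treat other maps, so the estimates that we need for (5) are proved here.

## 2 Main result

We begin with four lemmas on the perturbed, logarithmic form of (5):

$$z_{k+1}+z_{k-1}=H(z_k)+\eta_k\quad(k\ge0),\qquad H(z)=\log_2(1+2^{2z-1}). \tag{6}$$

Note that $H>0$ and $0<H'<2$, and that

$$H(z),\ H'(z)=O(4^{z})\quad(z\le0),\qquad H(z)-2z+1,\ H'(z)-2=O(4^{-z})\quad(z\ge0). \tag{7}$$

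We call $k$ an *impact*, with *speed* $W=z_{k-1}-z_k$ and *phase* $\varphi=z_k$, if $W>0$ and $|\varphi|\le W/2+2$. The change of speed at an impact will be given by

$$K(\varphi)=2\varphi-H(\varphi)+H(-\varphi)=\log_2\frac{2\cdot4^\varphi+1}{4^\varphi+2}. \tag{8}$$

This function is odd and increasing, with $|K|<1$, $|K'|<2$ and $K(\varphi)=\operatorname{sgn}\varphi+O(4^{-|\varphi|})$. Also $K(1)=0.584\ldots$ and $K(2)=0.874\ldots$.

**Lemma 1** *There is an absolute constant $W_*$ with the following property. Let $k$ be an impact with speed $W\ge W_*$ and phase $\varphi$, and let $|\eta_i|\le W^{-20}$ for $i\ge k$. Put*

$$U=W+K(\varphi),\qquad \pi_j=-\varphi+jU-\tfrac12j(j-1),$$

*and let $m$ be the least positive integer with $\pi_m+\pi_{m+1}<0$. Then $m=2W+O(1)$,*

$$z_{k+1}=|\varphi|-W+O(1),\qquad z_{k+2+j}=\pi_j+O(W^{-18})\quad(0\le j\le m), \tag{9}$$

*and $z_{k+2+j}\ge W/3$ for $0<j<m$. The index $k'=k+2+m$ is an impact, whose speed and phase satisfy*

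$$U+W'=m-1+O(W^{-17}),\qquad \varphi+\varphi'=\tfrac12m(U-W')+O(W^{-17}). \tag{10}$$

*All the implied constants are absolute.*

*Proof.* We have $z_{k+1}=H(\varphi)-\varphi-W+\eta_k=|\varphi|-W+O(1)$, which is at most $-W/2+O(1)$. By (6) and (7), $z_{k+2}=-\varphi+O(W^{-20})$, and then

$$z_{k+3}-z_{k+2}=H(-\varphi)-H(\varphi)+2\varphi+W+O(W^{-20})=U+O(W^{-20}).$$

The quadratic $\pi_j+\pi_{j+1}=-2\varphi+(2j+1)U-j^2$ is positive at $j=1$, and its larger root is $2U+O(1)$. Thus $m=2W+O(1)$, and $w=\pi_{m-1}-\pi_m=m-1-U$ equals $W+O(1)$.

The definition of $m$ gives $-w/2\le\pi_m<(w+1)/2$. Both $\pi_1$ and $\pi_{m-1}$ are therefore at least $W/2-O(1)$, and by concavity so are the values between them.

While $z\ge W/3$, its second difference is $-1+O(W^{-20})$. Induction now gives $z_{k+2+j}=\pi_j+O((j+1)^2W^{-20})$ for $j\le m$. This proves (9) and shows that $k'$ is an impact. Finally, (10) follows from $U+w=m-1$ and $\varphi+\pi_m=m(U-w)/2$. □

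We call $k'$ the *successor* of $k$. Lemma 1 shows that $W'=W+O(1)$ and that, for $k\le i\le k'$,

$$|z_i-z_{i-1}|\le W+O(1),\qquad z_i\ge-W-O(1),\qquad \max_iz_i=\tfrac12W^2+O(W). \tag{11}$$

A single impact can raise the speed by almost $1$. The next proof shows that, because $m$ is an integer, the average gain cannot exceed $1/2$.

**Lemma 2** *Let $z_k$ satisfy (6) with $\eta_k=O(\gamma^k)$, where $0<\gamma<1$. Then*

$$|z_k-z_{k-1}|\le\sqrt{k/2}+O(1),\qquad -\sqrt{k/2}-O(1)\le z_k\le k/4+O(\sqrt k). \tag{12}$$

*If $z_k$ is unbounded, then each of $z_k$, $-z_k$ and $z_k-z_{k-1}$ is unbounded above.*

*Proof.* Put $Y_k=2^{z_k}$ and $I_k=(Y_{k-1}^2+Y_k^2+1)/(Y_{k-1}Y_k)$. This expression is the well-known invariant of the recurrence $Y_{k+1}Y_{k-1}=1+Y_k^2$. For large $k$ we have $Y_{k+1}Y_{k-1}=c_k(1+Y_k^2)$ with $\frac14\le c_k\le4$, so

$$I_{k+1}=\frac{Y_{k-1}}{c_kY_k}+\frac{c_k(1+Y_k^2)}{Y_{k-1}Y_k}\le4I_k.$$

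Hence $|z_k-z_{k-1}|\le\log_2I_k=O(k)$. From some index $k_*$ on, therefore, $|\eta_k|\le\frac14$ and Lemma 1 applies to every impact of speed at least $W_*$. We consider only these indices.

*A high point is followed by a fast impact.* Suppose that $z_j\ge h$, with $h$ large. As long as $z_i\ge2$, the drops $D_i=z_{i-1}-z_i$ satisfy $\frac12\le D_{i+1}-D_i\le\frac54$. So there is a first $l>j$ with $z_l<2$, and

$$h-2<\sum_{r\ge0}\max(D_l-r/2,\,0)\le(D_l+1)^2.$$

If $z_l\ge-D_l/2$, then $l$ is an impact. Otherwise $2\le z_{l-1}<D_l/2\le D_{l-1}/2+1$, and $l-1$ is an impact. In both cases the speed is at least $\sqrt{h-2}-3$.

Since $z_{i+1}\ge-z_{i-1}-\frac14$, an unbounded solution is unbounded above. It therefore has impacts of arbitrarily large speed, and (9) gives the last assertion of the Lemma.

*Division into runs.* Starting at $k_*$, wait for an impact of speed at least $W_*$. Follow its successors until one has speed less than $W_*$, and call this sequence of impacts a run. Then wait again, and continue in the same way. A run or a wait may be infinite.

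The solution is uniformly bounded during the waits, including their endpoints. To see this, note that $|z_{p-1}|$ and $|z_p|$ have a common bound at the indices $p$ where waits begin. Choose $h$ above this bound, with $\sqrt{h-2}-3\ge W_*$. Until the solution reaches $h$, it stays above $-h-1$. If it does reach $h$, it arrives with a bounded value and a bounded drop. By the estimate on the drops above, the wait then ends within a bounded number of steps.

In particular, the initial speeds of the runs are bounded.

*The gain during a run.* Let $k_0<k_1<\cdots$ be a run, with associated quantities $W_j,\varphi_j,U_j,m_j$. Solve (10) for $U_j$, solve the preceding instance of (10) for $W_j$, and subtract. This gives

$$m_j-m_{j-1}=2K(\varphi_j)-\frac{2(\varphi_{j-1}+\varphi_j)}{m_{j-1}}-\frac{2(\varphi_j+\varphi_{j+1})}{m_j}+O(W_j^{-17}). \tag{13}$$

Let $\iota_j=1$ if $\varphi_j<-1$, and $\iota_j=0$ otherwise. We claim that the integer

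$$E_j=m_j-m_{j-1}-(\iota_{j-1}-2\iota_j+\iota_{j+1})$$

is at most $1$, provided that $W_*$ was chosen large enough. Each of the four terms $-2\varphi_i/m$ in (13) is at most $\iota_i/2+O(1/W_j)$. Hence

$$E_j\le2K(\varphi_j)+3\iota_j-\tfrac12(\iota_{j-1}+\iota_{j+1})+O(1/W_j).$$

Apart from the error term, the right side is at most

- $3-2K(1)<1.84$ if $\varphi_j<-1$;
- $2K(2)<1.75$ if $-1\le\varphi_j\le2$;
- $3/2$ if $\varphi_j>2$ and $\iota_{j-1}+\iota_{j+1}\ge1$.

In the remaining case $\varphi_j>2$ and $\varphi_{j\pm1}\ge-1$. Then (13) gives $E_j\le2-2/m_j+O(W_j^{-17})<2$. This proves the claim.

Summing the claim gives $m_j\le m_i+(j-i)+2$ for $i\le j$. Consequently $j\ge m_j-m_0-2$, and

$$k_j\ge\sum_{i<j}m_i\ge\sum_{m_0\le r\le m_j-3}r.$$

It follows that $m_j\le\sqrt{2k_j}+m_0+3$. Since $m_0$ is bounded over all runs, $W_j\le\sqrt{k_j/2}+O(1)$. Now (12) follows from (11). □

We next construct accelerating solutions.

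**Lemma 3** *There is an absolute constant $w_*$ such that the following holds for $w\ge w_*$. For $\sigma\in[-1,1]$, let $z_k(\sigma)$ solve (6) with $z_{-1}=\sigma+w$ and $z_0=\sigma$, where the $\eta_k$ are $C^1$ functions of $\sigma$ satisfying $|\eta_k|+|d\eta_k/d\sigma|\le(w+k)^{-20}$. Then:*

*(i) For some $\sigma$ there are infinitely many impacts $k$ with phase in $[-1,1]$ and speed $\sqrt{k/2}+O(1)$.*

*(ii) The set of $\sigma$ for which $z_k(\sigma)$ is unbounded has Hausdorff dimension $1$.*

*Proof.* We follow the impact $0$ and its successors. All speeds that we meet will exceed $w/2$. Passing to a successor raises the speed by $O(1)$ and takes at least $w/2$ steps, so the speed at index $k$ is at most $w+k$. Thus Lemma 1 always applies.

A *window* is a triple $(J,k,a)$, where $J\subset[-1,1]$ is a closed interval and $a\ge w$, such that:

- for every $\sigma\in J$, the index $k$ is one of these impacts, and its speed is within $1/20$ of $a$;
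- $z_k(J)=[-1,1]$.

For example, $([-1,1],0,w)$ is a window. On any window, $U=W+K(z_k)$ takes every value in $[a-0.53,\,a+0.53]$. We shall repeatedly use the following fact: if the image of a closed interval under a continuous function contains a given closed interval, then some closed subinterval is mapped exactly onto it.

*Proof of (i).* Given a window, let $a'$ be the least multiple of $\frac12$ greater than $a$, and put $m=2a'+1$. Take a subinterval that $U$ maps onto $[a'-3/m,\,a'+3/m]$.

On this subinterval, $\pi_m=-\varphi+m(U-a')$ lies in $[-4,4]$ and takes every value in $[-2,2]$. Hence $\pi_{m-1}+\pi_m>0>\pi_m+\pi_{m+1}$, and $m$ is the integer of Lemma 1. By (9) and (10), a further subinterval $J'$ gives a window $(J',\,k+2a'+3,\,a')$.

Repeating this step produces nested windows with $a_j=j/2+O(1)$ and $k_j=j^2/2+O(j)$. Any point common to their intervals satisfies (i).

*Proof of (ii).* We show that a window $(J,k,a)$ contains nearly $a^2$ new windows, and that derivatives grow by a factor of at most $a^2$ in passing to them. Put $L=\ln a$ and $N=a/L^5$. Constants below are absolute, and $o(1)$ refers to $a\to\infty$.

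*Step 1: a supply of fractions.* Let $q=2\ell$, where $\ell$ is a prime in $[N,2N]$. Let

$$f(x)=\{x\}(1-\{x\})=\frac16-\sum_{h\ge1}\frac{\cos2\pi hx}{\pi^2h^2},$$

where $\{x\}$ is the fractional part of $x$. Write $\langle x\rangle$ for the distance from $x$ to the integers. For $\alpha=p/q$, summing geometric series gives

$$G(\alpha):=\max_{r\le q}\Big|\sum_{j=1}^r(-1)^jf(j\alpha)\Big|\le1+\sum_{h\ge1}h^{-2}\min\big(q,\langle h\alpha+\tfrac12\rangle^{-1}\big).$$

As $p$ runs over the residues modulo $q$, the residue $hp+q/2$ takes each value at most $h$ times. The sum over $p$ of the minimum above is therefore $O(hqL)$. Using this bound for $h\le q$, and the bound $q^2$ for $h>q$, we obtain $\sum_pG(p/q)=O(qL^2)$. So, for a suitable $C_1$, at most $q/10$ residues have $G(p/q)>C_1L^2$.

Call $\alpha=p/q$ *good* if it is in lowest terms, lies in $[2a+\frac12,\,2a+1]$, and has $G(\alpha)\le C_1L^2$. The first two conditions hold for at least $q/5$ values of $p$, which are distinct modulo $q$. There are at least a constant times $N/L$ primes in $[N,2N]$. Hence there are at least $ca^2/L^{11}$ good fractions, with $c>0$.

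For each good $\alpha$, choose a subinterval $J_\alpha\subset J$ that the function $\nu=q(2U-\alpha)$ maps onto $[-L^3/a,\,L^3/a]$. For $\sigma\in J_\alpha$, consider the successive impacts $k=k_0<k_1<\cdots<k_q$. Their speeds are $W_j=a+O(q)=a(1+o(1))$.

*Step 2: the phases follow a rotation.* Write $K_j=K(\varphi_j)$ and

$$\omega_j=W_j+\tfrac12,\qquad V_j=(\omega_j^2+2\varphi_j)^{1/2},\qquad \psi_j=V_j-\omega_j,\qquad \tilde\psi_j=\omega_j+K_j-V_{j+1}.$$

Eliminating $m$ from (10) gives $V_{j+1}^2=(\omega_j+K_j)^2-2\varphi_j+O(a^{-17})$. Thus $\psi_j$ and $\tilde\psi_j$ both equal $\varphi_j/\omega_j+O(1/a)$. In particular, $|\psi_j|\le\frac12+o(1)$. Moreover,

$$\psi_j(2\omega_j+\psi_j)=2\varphi_j=\tilde\psi_j(2\omega_j+2K_j-\tilde\psi_j)+O(a^{-17}),$$

so that $\psi_j-\tilde\psi_j=(K_j\psi_j-\psi_j^2)/\omega_j+O(a^{-2})$. Since $\psi_{j+1}=U_j-W_{j+1}-\tilde\psi_j$, it follows that

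$$\psi_{j+1}\equiv2U_j-\psi_j+\frac{K_j\psi_j-\psi_j^2}{\omega_j}+O(a^{-2})\pmod1. \tag{14}$$

The definition of $\tilde\psi_j$ also gives

$$V_{j+1}=V_j+K_j-2\psi_j+O(1/a). \tag{15}$$

We claim that, for $1\le r\le q$,

$$(-1)^{r-1}\psi_r\equiv r\alpha+e_r\pmod1,\qquad e_r=r\nu/q+O(L^2/a). \tag{16}$$

For $r=1$ this follows from (14), because $\psi_0=O(1/a)$. Suppose that the congruence holds for all $j$ with $1\le j\le r$, where $r<q$, and assume only that $|e_j|\le2L^3/a$.

Since $\langle j\alpha\rangle\ge1/q\ge L^5/(4a)$, we have $|\varphi_j|\ge L^5/6$ for these $j$. Hence $K_j=\operatorname{sgn}\psi_j+O(a^{-20})$. By (10), this implies $U_j\equiv(-1)^jU_0+O(a^{-16})$ modulo $1$. Because $f$ is even and Lipschitz, it also implies

$$K_j\psi_j-\psi_j^2=f(\psi_j)+O(a^{-20})=f(j\alpha)+O(L^3/a).$$

Multiplying (14) by $(-1)^j$ and summing, we find

$$(-1)^r\psi_{r+1}\equiv2(r+1)U_0+\sum_{j=1}^r\frac{(-1)^jf(j\alpha)}{\omega_j}+O\Big(\frac1a+\frac{qL^3}{a^2}\Big)\pmod 1.$$

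The error term is $O(1/a)$. Since $\omega_{j+1}^{-1}-\omega_j^{-1}=O(a^{-2})$ and $\alpha$ is good, summation by parts bounds the sum by $O(L^2/a)$. This proves (16) for $r+1$, with a constant independent of $r$. In particular $|e_{r+1}|\le2L^3/a$, and the induction is complete.

*Step 3: a new window.* Taking $r=q$ in (16) gives $\psi_q=-e_q$. Hence $\varphi_q=-a\nu+o(L^3)$.

To find $W_q$, let $S(x)=1-2\{x\}$, which is odd away from the integers. For $0<j<q$,

$$K_j-2\psi_j=S(\psi_j)+O(a^{-20})=(-1)^{j-1}S(j\alpha)+O(L^3/a).$$

Since $q$ is even, the substitution $j\mapsto q-j$ changes the sign of $(-1)^{j-1}S(j\alpha)$. These terms therefore sum to zero, and (15) gives $V_q-V_1=O(qL^3/a)=o(1)$. Now $V_1=U_0+\frac12+o(1)$ and $V_q=W_q+\frac12+o(1)$. Thus $W_q=\alpha/2+o(1)$.

By Lemma 1 and Step 2, $|z_i|\ge L^5/7$ for $k+2<i<k_q$, whereas $|z_{k_q}|\le2L^3$. Hence $k_q$ is the first index after $k+2$ with $|z_i|<L^4$. By continuity it is locally constant, and so constant, on $J_\alpha$.

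On $J_\alpha$, the function $z_{k_q}=-a\nu+o(L^3)$ takes values above $1$ and below $-1$. Therefore some $J'\subset J_\alpha$ gives a window $(J',k_q,\alpha/2)$, and $a+\frac14\le\alpha/2\le a+\frac12$.

*Step 4: derivatives.* Let $X_i$ be the derivative of $(z_i,z_{i-1})^T$ with respect to $\sigma$. Then

$$X_{i+1}=\begin{pmatrix}H'(z_i)&-1\\1&0\end{pmatrix}X_i+O(a^{-20})\qquad(i\ge k).$$

For $k+2<i<k_q$, the matrix is within $O(a^{-20})$ of

$$M_+=\begin{pmatrix}2&-1\\1&0\end{pmatrix}\qquad\text{or}\qquad M_-=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

according to the sign of $z_i$. By (9), the negative $z_i$ in this range occur in adjacent pairs. We have $M_-^2=-I$ and $M_+^r=I+r(M_+-I)$. Hence every product of consecutive approximating matrices has norm $O(k_q-k)=O(qa)$. Variation of constants gives

$$\max_{k\le i\le k_q}\|X_i\|\le O(qa)(1+\|X_k\|)+O(q^2a^{-18})\max_{k\le i\le k_q}\|X_i\|.$$

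Since $q=o(a)$, we conclude that $1+\|X_{k_q}\|\le a^2(1+\|X_k\|)$ on $J_\alpha$.

*Step 5: the Cantor set.* Apply the construction repeatedly, starting from $([-1,1],0,w)$. Put $b_i=w+i$ and $P_i=b_0^2\cdots b_{i-1}^2$. A window of generation $i$ has $b_i/4\le a\le b_i$. By Step 4, $1+\|X_k\|\le3P_i$ on it, so $|dU/d\sigma|\le12P_i$.

Distinct good fractions differ by at least $1/(16N^2)$, while $|2U-\alpha|\le1/(2L^2N^2)$ on $J_\alpha$. The values of $U$ on different intervals $J_\alpha$ thus differ by at least $1/(40N^2)$, which exceeds $12/b_i^2$. Therefore each interval of generation $i$ contains at least $c'b_i^2/(\ln b_i)^{11}$ intervals of generation $i+1$, separated by gaps of at least $1/P_{i+1}$.

We use the following standard estimate (Falconer (2003), Example 4.6). Suppose that each interval of generation $i-1$ contains at least $n_i\ge2$ intervals of generation $i$, separated by gaps of at least $\delta_i$, with $\delta_i$ decreasing. Then the limit set has Hausdorff dimension at least

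$$\liminf_{i\to\infty}\frac{\ln(n_1\cdots n_{i-1})}{-\ln(n_i\delta_i)}.$$

In our case the numerator and denominator are both asymptotic to $2i\ln i$, so the dimension is $1$. Every point of the limit set has impacts of arbitrarily large speed. □

The last lemma concerns the constant solution $z=\frac12$ of the unperturbed recurrence.

**Lemma 4** *For each $\gamma\in(0,1)$ there are an open disc $Z_0$ about $(\frac12,\frac12)$ and a constant $c_0>0$ with the following property. Let the $\eta_k$ be $C^1$ functions of $\zeta=(z_{-1},z_0)\in Z_0$, with $|\eta_k|+\|\nabla\eta_k\|\le c_0\gamma^k$. Then the solution of (6) is bounded for every $\zeta\in Z_0$, and it tends to $\frac12$ for at most one $\zeta\in Z_0$.*

*Proof.* The map $F(z_-,z)=(z,\,H(z)-z_-)$ is analytic and preserves area. In the variable $s=(z-\frac12)\ln2$, its orbits satisfy

$$s_++s_-=s+\ln\cosh s=s+\tfrac12s^2+O(s^4).$$

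The multipliers of the fixed point are $e^{\pm i\pi/3}$, which are not roots of unity of order at most $4$. Hence $F$ has a Birkhoff normal form $v\mapsto ve^{i(\pi/3+\beta|v|^2)}+O(|v|^4)$ in a complex coordinate $v$. After multiplying $v$ by a constant, we may write

$$s=v+\bar v+bv^2+\bar b\bar v^2+c|v|^2+O(|v|^3).$$

Comparing the coefficients of $v^2$, $|v|^2$ and $v^2\bar v$ in the recurrence gives

$$-2b=\tfrac12,\qquad c=1,\qquad -\sqrt3\,\beta=b+c=\tfrac34.$$

Thus $\beta\ne0$. By Moser's stability theorem (Siegel and Moser (1971), §34), such a fixed point of an analytic area-preserving map is stable under both $F$ and $F^{-1}$.

Move the fixed point to the origin, and use a norm in which $F'(0)$ is an isometry. Choose $\mu>1$ with $\mu^3\gamma<1$, and a ball $B_1$ about $0$ on which $F$ and $F^{-1}$ have Lipschitz constant $\mu$. By stability there are concentric balls $B_2$ and $B_3$ such that full orbits through $B_2$ stay in $B_1$, and full orbits through $B_3$ stay in $\frac12B_2$. Take $Z_0\subset\frac12B_3$.

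The points $\zeta_k=(z_{k-1},z_k)$ satisfy $\zeta_{k+1}=F(\zeta_k)+(0,\eta_k)$. Put $\hat\zeta_k=F^{-k}(\zeta_k)$. If $\hat\zeta_k\in B_3$ and $c_0$ is small, then $F(\zeta_k)$ and $\zeta_{k+1}$ both lie in $B_2$. Therefore

$$\|\hat\zeta_{k+1}-\hat\zeta_k\|=O(c_0(\mu\gamma)^k).$$

For small $c_0$, induction keeps every $\hat\zeta_k$ in $B_3$. Hence $\zeta_k$ is bounded.

If $\zeta_k\to0$, then $\hat\zeta_k\to0$ by stability. It follows that $\hat\zeta_k=O((\mu\gamma)^k)$ and $\zeta_k=O((\mu^2\gamma)^k)$. For two such solutions, running the recurrence backward gives

$$\|\zeta_0-\zeta_0'\|\le\mu^k\|\zeta_k-\zeta_k'\|+O(c_0)\sum_{j<k}(\mu\gamma)^j\,\|\zeta_0-\zeta_0'\|.$$

The first term on the right tends to zero. For small $c_0$, this forces $\zeta_0=\zeta_0'$. □

We return to the eigenvalue problem. Call a starting pair $(x_0,\lambda_0)$ *admissible* if its Newton iterates are defined and converge to $(x_*,\lambda_*)$, no $\lambda_k$ equals $\lambda_*$, and no $x_k$ is a multiple of $x_*$.

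**Theorem** *Let $A$ be a real symmetric $n\times n$ matrix, $n\ge2$, and let $\lambda_*$ be a simple eigenvalue with unit eigenvector $x_*$. Apply Newton's method (2) without normalization, and let $\mathcal N$ be any neighborhood of $(x_*,\lambda_*)$ in $\mathbb R^{n+1}$.*

*(a) For every admissible start, $\liminf Q_k^x\ge\frac12$ and*

$$Q_k^x+Q_k^\lambda+1/Q_k^\lambda=O\big(2^{\sqrt{k/2}}\big),\qquad Q_k^\theta\le2^{k/4+O(\sqrt k)},$$

*with constants that may depend on $A$ and the start. The three sequences (3) are either all bounded or all unbounded.*

*(b) For some admissible start in $\mathcal N$,*

$$\limsup\frac{Q_k^x}{2^{\sqrt{k/2}}}>0,\qquad \limsup\frac{Q_k^\lambda}{2^{\sqrt{k/2}}}>0,\qquad \limsup\,(Q_k^\theta)^{1/k}=2^{1/4}.$$

*(c) The admissible starts in $\mathcal N$ from which none of $x_k$, $\lambda_k$, $\theta_k$ converges q-quadratically form a set of Hausdorff dimension $n+1$.*

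*(d) The admissible starts in $\mathcal N$ from which all three converge q-quadratically contain a nonempty open set.*

*(e) The admissible starts for which at least one of the sequences (3) converges form a set of Lebesgue measure zero.*

**Remark.** Almost every start near the eigenpair is admissible. Convergence follows from the standard theory, and each of the countably many excluded events confines the start to a proper analytic subset of a small ball. Part (a) implies that $x_k$ and $\lambda_k$ have every q-order less than $2$ and no q-order greater than $2$. The projection is therefore indispensable for the rate $1+\sqrt2$.

*Proof.* There are three parts. We first reduce the iteration to (6), then show that the initial values of (6) can be prescribed, and finally apply the lemmas.

*Reduction to (6).* Shift $A$ so that $\lambda_*=0$, and let $B$ be its restriction to $x_*^\perp$. Near the solution write

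$$x=\xi(x_*+t),\qquad t\perp x_*,\qquad \tau=\|t\|=\tan\theta,\qquad u=t/\tau,\qquad d=1-\xi_+/\xi.$$

System (2) says that $(A-\lambda I)x_+=(\lambda_+-\lambda)x$ and $2x^Tx_+=1+x^Tx$. Resolving the first equation along $x_*$ and $x_*^\perp$ gives

$$\lambda_+=\lambda d,\qquad t_+=-\lambda(B-\lambda I)^{-1}t. \tag{17}$$

The second equation becomes

$$\xi^{-2}=1-2d-\tau^2+2(1-d)\,t^Tt_+. \tag{18}$$

Thus $(t,\lambda,d)$ are analytic coordinates centered at the solution, and $\xi-1=d+O(d^2+\tau^2)$. The quantity $\varepsilon=\tau+|\lambda|+|d|$ is comparable to the error in the pair, so $\varepsilon_+=O(\varepsilon^2)$.

Write (18) for two consecutive steps and use $\xi_+=(1-d)\xi$. The result is

$$2d_+(1+t_+^Tt_{++})=\frac{d^2+\tau^2-2(1-d)\,t^Tt_+}{(1-d)^2}-\tau_+^2+2t_+^Tt_{++}.$$

By (17), each of $t^Tt_+$, $\tau_+^2$ and $t_+^Tt_{++}$ is $\lambda\tau^2$ times a smooth function of $(\lambda,d,u)$. Hence $2d_+=d^2(1+f_1)+\tau^2(1+f_2)$, where $f_1$ and $f_2$ are smooth in $(\tau,\lambda,d,u)$ and vanish when $\varepsilon=0$. Therefore

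$$d_+=\tfrac12(d^2+\tau^2)\,2^{\kappa},\qquad \tau_+=|\lambda|R\tau,\qquad R=\|(B-\lambda I)^{-1}u\|, \tag{19}$$

where $\kappa$ and its first derivatives with respect to $\ln\tau$, $\ln|\lambda|$, $\ln|d|$ and $u$ are $O(\varepsilon)$.

For an admissible start, discard finitely many iterates, so that all $\varepsilon_k$ are small and all $d_k$ are positive. Define

$$z_k=\tfrac12+\log_2(d_k/\tau_k).$$

Equations (17) and (19) give $\tau_{k+1}\tau_{k-1}/d_{k-1}=\tau_k^2R_k/R_{k-1}$. It follows that $z_k$ satisfies (6) for $k\geq 1$, with

$$\eta_k=\kappa_k+\log_2(R_{k-1}/R_k). \tag{20}$$

Let $\beta_i$ be the eigenvalues of $B$, and let $p_{ik}$ be the squared components of $u_k$ in an orthonormal eigenbasis. By (17), these weights are proportional to

$$p_{i0}\prod_{j<k}(\beta_i-\lambda_j)^{-2}=p_{i0}\,\beta_i^{-2k}(1+O(\varepsilon_0)). \tag{21}$$

Fix $\gamma\in(0,1)$ exceeding every ratio $\beta_i^2/\beta_l^2$ that is less than $1$. Let $g$ be the least $|\beta_i|$ with $p_{i0}>0$, and put $\rho_k=\sum_{|\beta_i|>g}p_{ik}$. Then $\rho_k=O(\gamma^k\rho_0/(1-\rho_0))$, and

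$$R_k^2-g^{-2}=\sum_ip_{ik}\big((\beta_i-\lambda_k)^{-2}-g^{-2}\big)=O(\rho_k+|\lambda_k|). \tag{22}$$

Thus $R_k\to1/g$ and $\eta_k=O(\gamma^k)$.

We also have

$$\|x_k-x_*\|^2\sim d_k^2+\tau_k^2\sim2d_{k+1},\qquad Q_k^\lambda=\frac{d_k}{|\lambda_k|}=R_{k-1}2^{z_k-z_{k-1}}.$$

Together with $\theta_k\sim\tau_k$, these relations give

$$Q_k^x\sim\tfrac12\sqrt{1+2\cdot4^{-z_{k+1}}},\qquad Q_k^\lambda\sim g^{-1}2^{z_k-z_{k-1}},\qquad Q_k^\theta\sim2^{z_{k-1}-1/2}. \tag{23}$$

Part (a) follows from (23) and Lemma 2.

*Prescribing the initial values.* Now take $g=\min_i|\beta_i|$, and define $\rho_k$ with this $g$. Given $\zeta=(z_{-1},z_0)$, a small $\lambda_0\ne0$ and a unit vector $u_0\perp x_*$, define a start by

$$d_0=g^{-1}|\lambda_0|\,2^{z_0-z_{-1}},\qquad \tau_0=g^{-1}|\lambda_0|\,2^{1/2-z_{-1}}.$$

This agrees with our definition of $z_0$. By (19), equations (6) and (20) then hold for $k=0$ as well, if we set $R_{-1}=1/g$.

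Let $Z$ be a bounded open subset of the plane. Let $\Omega(Z,\delta)$ be the set of these starts with $\zeta\in Z$, $0<|\lambda_0|<\delta$ and $\rho_0<\delta$. For small $\delta$ it is a nonempty open subset of $\mathcal N$, parametrized diffeomorphically by $(\zeta,\lambda_0,u_0)$. By (17) and (19), all its points are admissible. We claim that on this set

$$|\eta_k|+\|\nabla_\zeta\eta_k\|\le C\delta\gamma^k\qquad(k\ge0), \tag{24}$$

where $C$ depends only on $A$ and $Z$.

In the variables $(\ln\tau,\ln|\lambda|,\ln d,u)$, one step of the iteration has derivative bounded by a constant $M$. Hence $\lambda_k$, $\kappa_k$ and their gradients with respect to $\zeta$ are $O(\varepsilon_kM^k)$. Since $\varepsilon_0=O(\delta)$ and $\varepsilon_{k+1}=O(\varepsilon_k^2)$, this is $O(\delta\gamma^k)$ for small $\delta$.

From the product in (21) we then obtain $\nabla_\zeta p_{ik}=O(\delta p_{ik})$. Differentiating the sum in (22) shows that $R_k-1/g$ and $\nabla_\zeta R_k$ are $O(\delta\gamma^k)$. By (20), this proves (24).

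*Application of the lemmas.* Choose $Z$ to contain all points $(\sigma+w,\sigma)$ with $|\sigma|\le1$ and $w_*\le w\le w_*+1$. For small $\delta$, (24) allows us to apply Lemma 3 for every fixed $(w,\lambda_0,u_0)$.

At the impacts supplied by Lemma 3(i), equation (9) gives

$$z_{k+1}=-\sqrt{k/2}+O(1),\qquad z_{k+3}-z_{k+2}=\sqrt{k/2}+O(1).$$

By (11), the solution reaches the height $k/4+O(\sqrt k)$ within $O(\sqrt k)$ further steps. With (23) and part (a), this proves (b).

By Lemma 3(ii), Lemma 2 and (23), the starts with unbounded quotients meet each curve $(w,\lambda_0,u_0)=\text{constant}$ in a set of dimension $1$. These curves are the fibers of a smooth map onto an $n$-dimensional parameter set. If a set has zero $(n+s)$-dimensional Hausdorff measure, then it meets almost every fiber of a Lipschitz map into $\mathbb R^n$ in a set of zero $s$-dimensional measure (Mattila (1995), Theorem 7.7). Applying this locally for each $s<1$ proves (c).

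For small $\delta$, Lemma 4 applies on $\Omega_0=\Omega(Z_0,\delta)$ for every fixed $(\lambda_0,u_0)$. With (23), this proves (d). By Fubini's theorem, it also shows that the Borel set $E$ of starts in $\Omega_0$ with $z_k\to\frac12$ has measure zero.

It remains to prove (e). Since $H>0$, we cannot have $z_k\to-\infty$. Nor can $z_k\to+\infty$, since its second differences would then tend to $-1$. Hence (23) shows that, if one of the quotients converges, then $z_k$ or $z_k-z_{k-1}$ has a finite limit. In either case (6) gives $H(z_k)-2z_k\to0$. The function $H(z)-2z$ is strictly decreasing and vanishes at $\frac12$, so $z_k\to\frac12$.

Along an admissible iteration, neither $\Delta\lambda$ nor $\Delta x$ is ever zero. Otherwise $Ax_+=\lambda_+x_+$ with $x_+\ne0$, and $\lambda_k$ would be constant from then on. Let $\Phi$ be the Newton map. Differentiating (2) gives

$$\begin{pmatrix}A-\lambda I&-x\\-x^T&0\end{pmatrix}\Phi'(x,\lambda)=\begin{pmatrix}\Delta\lambda\,I&\Delta x\\ \Delta x^T&0\end{pmatrix}.$$

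The right side has determinant $-(\Delta\lambda)^{n-1}\|\Delta x\|^2\ne0$. So every iterate of $\Phi$ is a local diffeomorphism at each admissible start. The admissible starts that eventually enter $E$ therefore form a null set.

Outside another null set, $x_0$ has a nonzero component along an eigenvector with $|\beta_i|=g$. Since $(A-\lambda I)x_+=\Delta\lambda\,x$ and $\Delta\lambda\neq0$, every $x_k$ then has such a component. Hence $\rho_k\to0$ and $R_k\to1/g$.

Regarded as a new start, $(x_k,\lambda_k)$ has the coordinates $\zeta=(z_{k-1}-\log_2(gR_{k-1}),\,z_k)$. If $z_k\to\frac12$, it therefore belongs to $\Omega_0$, and so to $E$, for all large $k$. This proves (e). □

## 3 Conclusion

The projection studied by Tapia and Whitley is responsible for two things: the order $1+\sqrt2$, and the fact that each variable attains that order in the q-sense. When it is omitted, the order at a simple eigenvalue falls to $2$, and whether either variable attains that order depends on the starting point. The limiting recurrence (5) and the worst-case growth rate $2^{\sqrt{k/2}}$ are independent of both the matrix and its size.

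These are statements about exact arithmetic. The errors decrease doubly exponentially in every case, so the growth of the quotients is no threat to a computation in fixed precision.

We have not determined whether the set in part (c) of the Theorem has positive Lebesgue measure. Our construction gives its dimension only. The corresponding question for the unbounded solutions of (5) seems the natural place to begin.
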